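# Graph Scattering with Adaptive Diffusion Kernels Is Exactly as Expressive as Color Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph scattering networks alternate diffusion wavelets with the modulus and average the result over the nodes. It was recently proposed to learn their diffusion kernel from node descriptors. We determine which graphs such networks can distinguish. When each layer has its own kernel, they are exactly as powerful as the Weisfeiler–Leman test, and hence as message-passing networks, on all connected graphs with at least two distinct descriptors. It is enough to learn how lazy each type of node is. A single path of $16n$ dyadic wavelets separates any inequivalent pair of graphs on at most $n$ nodes, and an infinitely deep network with random laziness almost surely separates all inequivalent pairs at once. On ego networks, one kernel shared by all layers suffices. The standard fixed kernel is strictly weaker, even at infinite depth.

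## 1 INTRODUCTION

Scattering networks replace the trained filters of a convolutional network by wavelets (Mallat (2012)). On graphs, the wavelets are usually differences of dyadic powers of a diffusion operator (Coifman & Maggioni (2006), Gama et al. (2019), Gao et al. (2019)). The resulting features need no training and work well with little data, but they tend to fall behind message-passing networks when data is plentiful.

The paper *Graph Scattering Networks with Adaptive Diffusion Kernel*, cited below as AGSN, narrows this gap by learning the diffusion operator and leaving the rest of the transform unchanged. Its theory concerns frame bounds and stability, while the gain in discriminative power is observed experimentally. This leaves a basic question open: how much of the power of message passing can be recovered by learning the kernel alone?

The benchmark is color refinement, or the one-dimensional Weisfeiler–Leman test, which describes exactly what message-passing networks can distinguish (Xu et al. (2019), Morris et al. (2019)). The usual proofs that a network reaches this benchmark rely on mixing channels, on biases, or on analytic activations. Scattering has none of these. Each channel is processed alone, each filter output sums to zero, the modulus discards signs, and only averages are observed.

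In this work, we show that learning the kernel nevertheless recovers all of this power.

- With one kernel per layer, two graphs have the same scattering coefficients for all kernels if and only if color refinement does not distinguish them. Depth $16n$ and one scale index of size $O(\log n)$ suffice (Theorem 4.1).
- One random sequence of kernels almost surely works for graphs of all sizes (Theorem 4.2).
- With a single shared kernel, as in AGSN, the same separation holds on ego networks (Theorem 4.3). Three of the four benchmarks in AGSN consist of ego networks.

Section 2 collects background and Section 3 defines the transform. Section 4 states the results, Section 5 compares them with earlier work, and Section 6 gives an example. All proofs are in the appendix.

## 2 PRELIMINARIES

**Attributed graph:** An attributed graph $\mathbf G=(G,g,x)$ is a finite, connected, simple, unweighted graph $G$ with node set $V$, $|V|\ge2$, together with node descriptors $g_v$ and a nonzero signal $x\ge0$. As in AGSN, the descriptor includes the degree $d_v$. We call $\mathbf G$ **heterogeneous** if $g$ takes at least two values. Every non-regular graph is heterogeneous.

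**Color refinement:** The initial color of $v$ is $(g_v,x_v)$. Each round replaces the color of a node by the pair consisting of that color and the multiset of its neighbors' colors. We write $\mathbf G\equiv\mathbf G'$ if, in every round, each color has the same relative frequency in both graphs. For graphs of equal size this is the usual Weisfeiler–Leman equivalence.

**Pairs of graphs:** To compare two graphs we work with vectors on $V\sqcup V'$, multiplied pointwise. We use the following notation.

- $L$ is the combinatorial Laplacian. Its range $H$ consists of the vectors that sum to zero on each graph.
- $\mathcal D$ is the algebra of functions of the descriptor, and $1_a$ is the indicator of descriptor $a$. For a set $N$ of vectors, $\mathcal DN$ is the span of the products $sf$ with $s\in\mathcal D$, $f\in N$.
- $\mu(f)$ is the mean of $f$ on $V$ minus its mean on $V'$. Thus $\ker L\cap\ker\mu=\mathbb R1$.

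A unital algebra of vectors consists of the functions that are constant on the cells of a partition. If it contains the degree, it is $L$-invariant exactly when the partition is equitable. Color refinement converges to the coarsest equitable partition refining the initial colors (see Ramana et al. (1994)). Hence $\mathbf G\equiv\mathbf G'$ if and only if there is a unital algebra $\mathcal A$ with
$$\mathcal D\subseteq\mathcal A,\qquad x\in\mathcal A,\qquad L\mathcal A\subseteq\mathcal A,\qquad \mu(\mathcal A)=0. \tag{1}$$

**Real algebraic sets:** We use these standard facts (Bochnak et al. (1998)).

1. The Zariski closure of the image of a nonempty open set under a polynomial map is irreducible and does not depend on the open set.
2. A proper algebraic subset of an irreducible set has smaller dimension.
3. Outside a proper algebraic subset, an irreducible set of dimension $\rho$ is a $\rho$-dimensional manifold. The points there are called regular.
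4. A semialgebraic set is a finite union of manifolds and has the dimension of its Zariski closure. Projections do not increase dimension. If all fibers over a $d$-dimensional base have dimension at most $e$, the total dimension is at most $d+e$.

## 3 GRAPH DIFFUSION SCATTERING TRANSFORM

### 3.1 ADAPTIVE KERNELS AND WAVELETS

Given a positive affinity $k(a,b)$ between descriptors and a **gate** $\theta(a)\in(0,1)$, define the left-stochastic matrix
$$A(v,u)=\theta(g_u)\frac{k(g_u,g_v)}{\sum_{w\sim u}k(g_u,g_w)}\quad(v\sim u),\qquad A(u,u)=1-\theta(g_u). \tag{2}$$
An **adaptive kernel** is an average of such matrices. This includes the multi-head attention kernels of AGSN. The same functions $k$ and $\theta$ are used on every graph.

A **gate kernel** has one head and $k\equiv1$. In AGSN this is the case of hyperparameters $k_1=k_2=0$. In terms of the rates $s_v=\theta(g_v)/d_v$, it is
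$$A=I-\Lambda_s,\qquad \Lambda_sf=L(sf),\qquad s\in\mathcal D.$$
The constant gate $\theta=1/2$ gives the standard lazy random walk.

The diffusion wavelets are $\psi_0=I-A$ and $\psi_j=A^{2^{j-1}}-A^{2^j}$ for $j\ge1$. We write $\psi_j=p_j(I-A)$ and $q_j(\lambda)=p_j(\lambda)/\lambda$. Both polynomials are positive on $(0,1)$.

### 3.2 SCATTERING COEFFICIENTS

Given kernels $A_1,A_2,\dots$ and a path $(j_1,\dots,j_m)$, set
$$f_0=x,\qquad f_i=|p_{j_i}(I-A_i)f_{i-1}|,\qquad \Phi_{j_1,\dots,j_m}(\mathbf G)=\frac1{|V|}\sum_{v\in V}f_m(v). \tag{3}$$
The vector inside the modulus is the **preactivation** of layer $i$. The kernel is **shared** if all $A_i$ are equal.

## 4 EXPRESSIVITY OF ADAPTIVE DIFFUSION KERNELS

### 4.1 UPPER BOUND AND FIXED KERNELS

**Proposition 4.1** *If $\mathbf G\equiv\mathbf G'$, all their scattering coefficients agree, for every choice of adaptive kernels.*

**Proposition 4.2** *There are two heterogeneous graphs on eight nodes that are distinguished by one round of color refinement, but have identical lazy random walk scattering coefficients for every path and every input that is a function of the descriptor.*

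Both are proved in Appendix A.1.

### 4.2 SIGNS OF ADAPTIVE WAVELETS

Fix $n$ and an index $j$ with $T=2^{j-1}\ge16n^5$. Write $p=p_j$, $q=q_j$ and $\psi(s)=p(\Lambda_s)$. This matrix is polynomial in $s$, so it is defined for every real vector $s$. Adaptivity lets us control the signs of its output.

**Lemma 4.1** *Let $G$ be connected with at most $n$ nodes, let $S$ be a nonempty proper subset of its nodes, let $\tau\in[\frac1{4n},\frac1{2n}]$, and let $f\ge0$ be nonzero.*

*(a) The vector $\psi(\tau1_S)f$ is nonnegative on $S$, and positive at each $u\in S$ with $f_u>0$. It is nonpositive off $S$ and zero at distance at least two from $S$.*

*(b) Suppose $f$ is positive on $S$ and zero at distance at least two from $S$. For all small $\epsilon>0$, the vector $\psi(\tau1_S+\epsilon1_{S^c})f$ is positive on $S$ and negative off $S$.*

*(c) If $f_u=0$, then $(\psi(\epsilon1)f)_u<0$ for all small $\epsilon>0$.*

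The proof is in Appendix A.2.

### 4.3 COMPLETENESS

**Theorem 4.1** *For heterogeneous attributed graphs $\mathbf G,\mathbf G'$ with at most $n$ nodes each, the following are equivalent.*

*(i) $\mathbf G\equiv\mathbf G'$.*

*(ii) All scattering coefficients agree, for every choice of adaptive kernels.*

*(iii) The coefficients of the paths $(j,\dots,j)$ of length $0,1,\dots,16n$ agree, for every choice of gate kernels with rates in $(0,\frac1{2n})$.*

The signal need not be a function of the descriptors. So the averages determine the joint structure of graph and signal, although the kernels never see the signal.

The proof, in Appendix A.3, does not simulate refinement round by round. It follows the family of outputs obtained by varying the gates, and shows that two dimensions attached to this family never decrease with depth. Once they stop growing, the family generates an $L$-invariant space that contains every sign vector the next layer can produce. Lemma 4.1 lets us drive all nodes with a given descriptor from negative to positive. The main step shows that nodes separated by the space cross zero at different moments. Differences of sign vectors then make the space an algebra satisfying (1).

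The separating gates in Theorem 4.1 depend on the pair. Random gates remove this dependence.

**Theorem 4.2** *Fix a countable set of descriptors and use the input $x=1$. Draw the gates $\theta_i(a)$ independently and uniformly from $(0,1)$, for every layer $i$ and descriptor $a$. Almost surely, the resulting network has the following property: two heterogeneous graphs, of any sizes, have the same scattering coefficients if and only if they are equivalent.*

The proof is in Appendix A.4. On any finite set of heterogeneous graphs, finitely many of these coefficients therefore separate all equivalence classes. A multilayer perceptron applied to them can fit any labeling that is constant on the classes.

### 4.4 A SHARED KERNEL

An **ego network** is a heterogeneous graph with a distinguished descriptor whose nodes, the egos, are adjacent to all other nodes. Fix $0<\gamma_0<1/(16n^4)$. Let $A^{\theta}$ be the gate kernel with gate $\theta$ at the egos and gate $\gamma_0d_v$ at every other node $v$.

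**Theorem 4.3** *Let $\mathbf G\not\equiv\mathbf G'$ be ego networks with the same number of nodes, at most $n$, the same ego descriptor and the same number of egos. Let the signal be a positive one-to-one function of the descriptor, the same function on both graphs. Then, for an open dense set of $\theta\in(\frac12,\frac34)$, some scattering coefficient with the shared kernel $A^\theta$ distinguishes them.*

The proof is in Appendix A.5. For unlabeled graphs, the degree can serve as both descriptor and signal. Since finitely many open dense sets intersect, one value of $\theta$ works for any finite family of such pairs. The theorem also covers arbitrary graphs of equal size once a virtual node, with its own descriptor, is joined to all nodes.

### 4.5 COMPLEXITY

**Number of parameters:** Theorem 4.1 uses one number per descriptor value and layer. Theorem 4.3 uses two numbers in total.

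**Depth and scale:** In Theorem 4.1 one can take $j=\lceil5\log_2n\rceil+5$. Only one path is needed, and repeated squaring evaluates it in $O(n^4\log n)$ arithmetic operations. Theorems 4.2 and 4.3 give no explicit depth bound.

## 5 RELATED WORKS

Morris et al. (2019) match color refinement with ReLU networks whose width grows with the graph, and Aamand et al. (2022) reduce the width exponentially using randomness. Amir et al. (2023) and Bravo et al. (2024) reach width one with analytic non-polynomial activations. Their generic-parameter theorems are the closest analogues of Theorem 4.2, but their arguments do not apply to the modulus. Rosenbluth & Grohe (2025) reach the same limit with recurrent ReLU networks that run a multilayer perceptron at each node. Vasileiou et al. (2026) show that spectral networks with learned weight matrices match color refinement. In (3), the nonlinearity and the filter polynomials are prescribed, there are no weights or biases, and only the Markov chain varies.

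Within graph scattering, Tong et al. (2024) learn the scales, and Wenkel et al. (2022) exhibit structures that scattering filters detect and graph convolutions miss. Xu et al. (2024) obtain injectivity in the signal before pooling by replacing the modulus with a pair of rectifiers. We know of no earlier exact characterization of what pooled scattering with learned kernels distinguishes.

The kernel (2) is due to AGSN, and Proposition 4.1 is the standard upper bound. Two ideas in our proofs have precedents elsewhere. Rolnick & Kording (2020) extract information from the places where a piecewise linear network changes sign pattern. Arguments with tangent vector fields are classical in control theory (Sussmann (1973)).

## 6 AN EXAMPLE

Label an eight-cycle by $abbaaabb$, and a second one by $baabbbaa$. These are the graphs of Proposition 4.2. Take $x=1$ and a shared gate kernel with rates $s_a,s_b$. On both cycles,
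$$|\psi_0x|=|s_a-s_b|\,(2,1,1,1,0,1,1,1).$$
On the first cycle, a second layer gives
$$\Phi_{0,0}=\tfrac18|s_a-s_b|\,\big(6|2s_a-s_b|+2|s_a-s_b|+2s_a\big).$$
On the second, $s_a$ and $s_b$ are exchanged. For $s_a=1/8$ and $s_b=1/4$, the two values are $1/128$ and $3/64$.

If the labels are removed from the descriptors and kept only in the signal, no adaptive kernel separates the cycles, by the proof of Proposition 4.2. Thus heterogeneity cannot be dropped from Theorem 4.1.

## 7 CONCLUSIONS

Learning the laziness of the diffusion raises graph scattering to exactly the distinguishing power of message passing. This also bears on the question, raised in AGSN, of stability bounds that depend only on the graphs. Any distance that controls the coefficients for all layer-dependent kernels must be positive on every inequivalent heterogeneous pair.

Our results concern exact separation. They give no lower bound on the margin, and the separating gates may be very small. They use the modulus, whereas the experiments in AGSN use ReLU. Whether ReLU suffices, and whether a shared kernel suffices without an ego or a virtual node, remain open.

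# A APPENDIX

## A.1 PROOFS FOR PROPOSITIONS 4.1 AND 4.2

**Proposition 4.1.** Take $\mathcal A$ as in (1). Its partition is equitable and refines the descriptors. So the denominator in (2) is constant on cells, and every adaptive kernel preserves $\mathcal A$. The modulus preserves $\mathcal A$ too. Hence $f_m\in\mathcal A$ and $\mu(f_m)=0$. ∎

**Proposition 4.2.** Use the cycles of Section 6. Only the first has an $a$-node with two $b$-neighbors. Let $\chi=1_a-1_b$ on the first cycle. Identifying the two node sets, the inputs have the form $\alpha+\beta\chi$ and $\alpha-\beta\chi$. Both have mean $\alpha$. Since $\psi_j1=0$, all first-layer outputs coincide, and hence so do all later ones. ∎

## A.2 PROOF FOR LEMMA 4.1

(a) On a connected component $K$ of $G[S]$, the diffusion acts by $B=I-\tau L_K$, where $L_K$ is the principal submatrix of $L$. The matrix $B$ is entrywise nonnegative. It is positive definite because $\|L\|\le n$.

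A unit vector supported on $K$ has a coordinate of size at least $n^{-1/2}$, joined to a node outside $K$ by fewer than $n$ edges. By Cauchy–Schwarz, its Dirichlet energy is at least $n^{-2}$. So the top eigenvalue of $B$ satisfies $\lambda\le1-1/(4n^3)$.

Every entry of $B^n$ is at least $\tau^n$. Therefore, for $u,v\in K$,
$$B^T(u,v)\ge\tau^{2n}\operatorname{tr}B^{T-2n}\ge(4n)^{-2n}\lambda^T>e^{-4n^2}\lambda^T\ge\lambda^{2T}\ge B^{2T}(u,v).$$
This proves the claims on $S$. Nodes outside $S$ only receive mass, and receive none unless they are adjacent to $S$. This proves the other claims.

(b) Positivity on $S$ follows from (a) by continuity. If $v$ is at distance $i\ge1$ from $S$, induction on $t$ gives
$$(A^tf)_v=\epsilon^{i-1}c_t(v)+O(\epsilon^i).$$
For $i=1$, the coefficient $c_t(v)\ge0$ is strictly increasing in $t$, because every node of $S$ keeps positive mass. For $i\ge2$, we have $c_0(v)=0$ and $c_{t+1}(v)=c_t(v)+\sum_wc_t(w)$, where $w$ runs over the neighbors at distance $i-1$. By induction on $i$, the coefficient is strictly increasing for $t\ge i-1$. Thus $c_T(v)<c_{2T}(v)$.

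(c) Let $i$ be the distance from $u$ to the support of $f$, and let $W$ be the adjacency matrix. Then $(A^tf)_u=\binom ti\epsilon^i(W^if)_u+O(\epsilon^{i+1})$ and $(W^if)_u>0$. Since $\binom Ti<\binom{2T}i$, the claim follows. ∎

## A.3 PROOF FOR THEOREM 4.1

Proposition 4.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Assume (iii), and put $\Omega=\{s\in\mathcal D:0<s<\frac1{2n}\}$. By continuity, the coefficients also agree for rates in the closure of $\Omega$.

By Lemma 4.1(a,c), if $f\ge0$ is nonzero on each graph, then every coordinate of $\psi(s)f$ is a nonzero polynomial in $s\in\mathcal D$. In particular, a generic first layer has strictly positive output.

It follows that the same descriptors occur in both graphs. Otherwise, a second layer with rates $\tau1_a$, where $a$ occurs in only one graph, would give a positive coefficient there and zero in the other. So Lemma 4.1 applies on both graphs to every nonempty proper set of descriptors.

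**Branches.** A *branch* of depth $m\ge1$ is a nonempty open set $O\subseteq\Omega^m$ on which each of the first $m$ preactivations has a constant sign vector with entries $\pm1$. On $O$, the output $f(y)=f_m$ is strictly positive and polynomial in $y$. A *child* of $O$ is a branch contained in $O\times\Omega$, and $O$ is then its *parent*. Every branch has children.

With bars denoting Zariski closure, define
$$Y=\overline{\{cf(y):c\in\mathbb R,\ y\in O\}},\qquad F=\mathcal DY,$$
$$Z=\overline{\{\psi(s)f:s\in\mathcal D,\ f\in Y\}},\qquad E=\operatorname{span}Z\subseteq H.$$
The sets $Y$ and $Z$ are irreducible cones. None of the four objects changes when $O$ is shrunk. A child with last sign vector $\sigma$ has
$$Y'=\sigma Z,\qquad F'=\sigma\,\mathcal DE. \tag{4}$$
The *size* of a branch is $\dim F+\dim Y$, an integer between $3$ and $4n$. In the next three lemmas, all branches have depth less than $16n$.

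**Lemma A.1** *We have $\mu(F)=0$, and $\mu(sL(sf))=0$ for all $s\in\mathcal D$ and $f\in Y$. In particular, $F\cap\ker L\subseteq\mathbb R1$.*

**Proof:** By linearity, it is enough to treat $f=f(y)$. Let $S$ be a nonempty proper union of descriptor classes, and let $h=\psi(\tau1_S)f$. Since $h\in H$, Lemma 4.1(a) gives
$$0=\mu(|h|)=2\mu(1_Sh)=2\mu\big(p(\tau L_S)(1_Sf)\big)$$
for an interval of $\tau$. Here $L_S$ is the principal submatrix on $S$, and vectors on $S$ are extended by zero.

The coefficients of $p$ in degrees $1,\dots,2T$ are nonzero. So $\mu(L_S^i(1_Sf))=0$ for $1\le i\le2n$. As $L_S$ is invertible, the Cayley–Hamilton theorem extends this to $i=0$.

The case $i=0$ gives $\mu(F)=0$. The case $i=1$ shows that the quadratic form $s\mapsto\mu(sL(sf))$ vanishes at each $1_S$. It also vanishes at $s=1$, so it is zero. ∎

**Lemma A.2** *Every child satisfies $\dim F'\ge\dim F$ and $\dim Y'\ge\dim Y$. If $\dim F'=\dim F$, then*
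$$1\in F,\qquad LF\subseteq F,\qquad \mathcal DE=F,\qquad \dim E=\dim F-1. \tag{5}$$

**Proof:** The space $E$ contains the homogeneous parts of $\psi(s)f$ in $s$. In particular, it contains $L(sf)$ and $L(sL(sf))$ for $f\in Y$, so $LF\subseteq E$. By Lemma 4.1(a), $\mathcal DE\not\subseteq H$. Hence
$$\dim F'=\dim\mathcal DE\ge\dim E+1\ge\dim LF+1\ge\dim F.$$

Equality forces $E=LF$, $\dim E=\dim F-1$ and $1\in F$. Then $sL(sf)\in F+\ker L$, and Lemma A.1 improves this to $sL(sf)\in F$. Dividing by a positive $s$ gives $L(sf)\in F$. Therefore $LF\subseteq F$ and $\mathcal DE\subseteq F$. The last inclusion is an equality by dimension.

For the second inequality, let $\sigma_0$ be the last sign vector of $O$, so that $Y\subseteq\sigma_0H$. Applying Lemma 4.1(a) to the last layer shows that $\mathcal DY\not\subseteq\sigma_0H$. Choose a regular point $f$ of $Y$ with $\mathcal Df\not\subseteq\sigma_0H$, and write $\mathsf T_fY$ for the tangent space there. Then $\mathsf T_fY+\mathcal Df$ is a subspace of $F$ of dimension at least $\dim Y+1$.

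The map $(s,f)\mapsto L(sf)=\lim_{\epsilon\to0}\psi(\epsilon s)f/(T\epsilon)$ takes $\mathcal D\times Y$ into $Z$. Its differential at $(1,f)$ has image $L(\mathsf T_fY+\mathcal Df)$, which has dimension at least $\dim Y$ by Lemma A.1. So $\dim Y'=\dim Z\ge\dim Y$. ∎

**Lemma A.3** *Suppose that $O$, its parent and its children have the same size, and that the last sign vector $\sigma_0$ of $O$ lies in $\mathcal D$. Put $\kappa(s)=\sum_{v\in V\sqcup V'}\sigma_0(v)/s_v$. Let $[s^-,s^+]\subset\Omega$ be a segment with $\kappa(s^+)\ne0$. Then there is $y\in O$ with the following property. For no $s$ on the segment does $\psi(s)f(y)$ vanish at two nodes that have the same descriptor and are separated by $F$.*

**Proof:** By Lemma A.2, (5) holds for $O$ and its parent. Also $\dim Z=\dim Y=:\rho$ and $\dim\operatorname{span}Y=\dim E$.

For $s\in\Omega$, the matrix $\Lambda_s$ is diagonalizable, has spectrum in $[0,\frac12)$, and preserves $F$. On $F$, both $\Lambda_s$ and $\psi(s)$ have kernel $\mathbb Rs^{-1}$. Call $s\in\Omega$ *nondegenerate* if $\kappa(s)\neq0$. Such $s$ are dense in $\Omega$. Since $Y\perp\sigma_0$, both maps are injective on $\operatorname{span}Y$ when $s$ is nondegenerate.

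Fix nodes $u,v$ with the same descriptor that are separated by $F$. Let $Y^+$ be the set of strictly positive regular points of $Y$. It is Zariski dense in $Y$.

*Step 1: $P(\Lambda_s)Z\subseteq Z$ for every polynomial $P$ and every $s\in\mathcal D$.*

Let $s$ be nondegenerate and $0<t\le1$. Both $\Lambda_sY$ and $\psi(ts)Y$ are $\rho$-dimensional algebraic subsets of $Z$, so both equal $Z$. Hence $q(t\Lambda_s)Z=Z$.

Let $0<\lambda_1<\dots<\lambda_K$ be the distinct eigenvalues of $\Lambda_s$ on $H$. The rational functions $\frac d{dt}\log q(t\lambda_k)$ are linearly independent. Indeed, in a nontrivial combination, the largest index present contributes a pole closer to the origin than any pole of the other terms. So the map
$$(t_1,\dots,t_K)\mapsto\Big(\sum_i\log q(t_i\lambda_k)\Big)_{k\le K}$$
has full rank somewhere in $(0,1)^K$. The products $\prod_iq(t_i\Lambda_s)$ therefore fill an open subset of the algebra $\mathbb R[\Lambda_s|_H]$. The condition $P(\Lambda_s)Z\subseteq Z$ is Zariski closed in $P$ and in $s$, so it always holds.

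*Step 2: good vectors generate constants.*

Call $h$ *good* if $h=\psi(s)f$ with $s$ nondegenerate and $f\in Y^+$. Let $N(h)\subseteq F$ be the smallest subspace that contains $h$ and is invariant under all $\Lambda_{s'}$, $s'\in\mathcal D$. We claim that some vector in $N(h)$ equals $1$ at both $u$ and $v$.

The spectral decomposition of $\Lambda_s$ on $F$ gives $f=cs^{-1}+\tilde f$ with $\tilde f\in H$ and $\tilde f\in\mathbb R[\Lambda_s]h$. Here $c>0$, because $f>0$. Since $f\perp\sigma_0$, the entries of $\sigma_0\tilde f\in\mathcal DN(h)$ sum to $-c\kappa(s)\ne0$.

The space $\mathcal DN(h)\subseteq F$ is $L$-invariant. It therefore contains the projection of $\sigma_0\tilde f$ onto $\ker L$, which is a nonzero constant. So $1=\sum_a1_ah_a$ for some $h_a\in N(h)$, and the claim follows.

*Step 3: the form $Q_s(h)=h_u(\Lambda_sh)_v-h_v(\Lambda_sh)_u$ is not identically zero on $Z$, for some $s\in\mathcal D$.*

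Suppose that all these forms vanish on $Z$. Let $h$ be good with $(h_u,h_v)\ne0$. For small $s_1,\dots,s_k\in\mathcal D$, the vector
$$(I+\Lambda_{s_k})\cdots(I+\Lambda_{s_1})h$$
lies in $Z$ by Step 1. By induction on $k$, its $(u,v)$-part is a nonzero multiple of $(h_u,h_v)$. These vectors span $N(h)$, so Step 2 gives $h_u=h_v$.

Good vectors are Zariski dense in $Z$. Hence neither $E$ nor $F=\mathcal DE$ separates $u$ from $v$, a contradiction.

*Step 4: for nondegenerate $s$, the set $B_s$ of $f\in Y^+$ such that $\psi(s)f$ vanishes at $u$ and $v$ has dimension at most $\rho-2$.*

Otherwise $\psi(s)B_s$ contains a $(\rho-1)$-dimensional manifold $\mathcal M$. Its points are good. Near each of them $Z$ is a $\rho$-dimensional manifold, because $\psi(s)$ maps $Y$ isomorphically onto $Z$.

Suppose that every vector field $h\mapsto\Lambda_{s'}h$ were tangent to $\mathcal M$. Then, for $h\in\mathcal M$ and small $t_i$, the vector $e^{t_k\Lambda_{s_k}}\cdots e^{t_1\Lambda_{s_1}}h$ would stay in $\mathcal M$ and vanish at $u$. Differentiating, all of $N(h)$ would vanish at $u$, contrary to Step 2.

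So there are $h^0\in\mathcal M$ and $\Lambda=\Lambda_{s'}$ with $\Lambda h^0\notin\mathsf T_{h^0}\mathcal M$. We may also require $Q_{s'}\not\equiv0$ on $Z$, since each requirement excludes only a proper linear subspace of $\mathcal D$.

For $h\in\mathcal M$ near $h^0$, the linear space $C_h=\mathbb R[\Lambda]h$ lies in $Z$ by Step 1. Within $Z$ it is transversal to $\mathcal M$ at $h$, so it meets $\mathcal M$ in a hypersurface of $C_h$. The evaluations at $u$ and $v$ both vanish on this hypersurface, so they are linearly dependent on $C_h$. As $\Lambda C_h\subseteq C_h$, the form $Q_{s'}$ vanishes on $C_h$.

The points $h+t\Lambda h$ fill a $\rho$-dimensional subset of $Z$. Thus $Q_{s'}\equiv0$ on $Z$, a contradiction.

*Step 5: for degenerate $s$, $\dim B_s\le\rho-1$.*

Otherwise both evaluations vanish on $\psi(s)\operatorname{span}Y$, which has codimension at most one in $E$. They are then linearly dependent on $E$. Since $u$ and $v$ share a descriptor, they are dependent on $F=\mathcal DE$. As $1\in F$, they coincide on $F$, a contradiction.

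*Conclusion.* The segment contains finitely many degenerate points. By Steps 4 and 5, the union of the sets $B_s$, over the segment and over all pairs $u,v$, has dimension less than $\rho$. The vectors $cf(y)$ with $c>0$ and $y\in O$ are Zariski dense in $Y$. So one of them is regular and lies outside this union. ∎

**Finding a stable branch.** Start with a branch of depth one. As long as some descendant within four generations has larger size, move to it. This happens at most $4n-3$ times. We reach a branch $O_0$, of depth at most $16n-11$, whose descendants for four generations all have its size.

Let $F$ be its space. By Lemmas A.1 and A.2, $\mathcal D\subseteq F$, $LF\subseteq F$ and $\mu(F)=0$. To establish (1), it remains to show that $F$ is an algebra containing $x$.

**The space $F$ is an algebra.** Fix a descriptor $a$. Let $S$ be the set of nodes with other descriptors, and put
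$$\tau=\tfrac1{4n},\qquad s(\epsilon)=\tau1_S+\epsilon1_a,\qquad\sigma_0=1_S-1_a.$$
Take an output $f$ of $O_0$. By Lemma 4.1(a), both $f^1=|\psi(s(0))f|$ and $f^2=|\psi(s(0))f^1|$ satisfy the hypothesis of Lemma 4.1(b). Make three choices in order.

1. Choose $s^-=s(\epsilon_3)\in\Omega$ so that $\psi(s^-)f^2$ has sign $\sigma_0$.
2. Choose $\epsilon_2>0$ so small that $\psi(s(\epsilon_2))f^1$ has sign $\sigma_0$, and its modulus can replace $f^2$ in item 1.
3. Choose a generic $s_1\in\Omega$ so close to $s(0)$ that $|\psi(s_1)f|$ can replace $f^1$ in item 2.

Appending layers with rates near $s_1$ and $s(\epsilon_2)$ gives a child $O_1$ and a grandchild $O_2$, with spaces $F_1$ and $F_2$. The last sign vector of $O_2$ is $\sigma_0$. After shrinking $O_2$, the vector $\psi(s^-)f(y)$ has sign $\sigma_0$ for every output $f(y)$ of $O_2$.

By Lemma 4.1(a), after shrinking again, there is a nondegenerate $s^+\in\Omega$ near $\tau1_a$ such that every $\psi(s^+)f(y)$ is positive on the $a$-nodes. Choose $y$ by Lemma A.3.

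Along $[s^-,s^+]$, each coordinate of $\psi(s)f(y)$ has finitely many zeros. Away from them, its sign vector $\sigma$ defines a child of $O_2$ with space $\sigma F_2$. That space contains $1$ by (5), so $\sigma\in F_2$.

Partition the $a$-nodes into cells, grouping nodes that $F_2$ does not separate. The preactivation lies in $F_2$, so it is constant on each cell $C$. It passes from negative to positive on $C$. At a point where it does so, it is nonzero on every other $a$-cell, by Lemma A.3. The sign vectors $\sigma,\sigma'$ just before and after that point satisfy
$$1_a(\sigma'-\sigma)=2\cdot1_C .$$
Thus $1_aF_2$ is the span of the cell indicators and is closed under products.

Finally, $F_2=\sigma_0F_1=F_1$, because $\sigma_0\in\mathcal D$. If $\sigma_1$ is the last sign vector of $O_1$, then $F_1=\sigma_1F$ contains $\sigma_1$. Therefore $1_aF=\sigma_11_aF_1=1_aF_1$ is closed under products. Since $a$ was arbitrary, $F=\bigoplus_a1_aF$ is an algebra.

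**The space $F$ contains $x$.** On $O_0$, the last output lies in $F$. We show that if $f_i\in F$ throughout $O_0$, then so is $f_{i-1}$.

Let $u,v$ lie in one cell of $F$, with descriptor $a$, and let $h=\psi(s_i)f_{i-1}$. Then $h_u^2=h_v^2$ on an open set, so $h_u=h_v$ or $h_u=-h_v$ as polynomials in the rates. The second case is impossible. If $f_{i-1}$ is positive at $u$ or $v$, then $s_i=\tau1_a$ gives $h_u+h_v>0$. Otherwise Lemma 4.1(c) gives $h_u+h_v<0$ for a small constant $s_i$.

So $\psi(s)f_{i-1}\in F$ for all $s\in\mathcal D$. Its linear part gives $Lf_{i-1}\in F\cap H=LF$, and hence $f_{i-1}\in F+\ker L$. Since $\mu(f_{i-1})=0$, we obtain $f_{i-1}\in F$. By induction $x\in F$, and (1) holds. ∎

## A.4 PROOF FOR THEOREM 4.2

Equivalent graphs are handled by Proposition 4.1. There are countably many pairs of graphs, so it suffices to show that a fixed inequivalent pair is separated almost surely. Choose $n$ and $j$ for this pair and follow the path $(j,j,\dots)$.

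Let $\Delta$ be the compact set of pairs $(f,f')$ of nonnegative signals, each with mean one. For each such pair, $(G,g,f)\not\equiv(G',g',f')$. By Theorem 4.1, some gates separate them within $16n$ layers. By continuity, a neighborhood of these gates separates all pairs near $(f,f')$. Compactness gives $\delta>0$ such that $16n$ random layers separate any given pair in $\Delta$ with probability at least $\delta$.

Divide the layers into blocks of length $16n$. At the start of each block, both signals are almost surely positive, because every preactivation coordinate is a nonzero polynomial in the current gates. If the graphs have not yet been separated, the signals have equal means, and a common rescaling puts them in $\Delta$.

The gates of the new block are independent of the earlier ones. So the probability of no separation after $b$ blocks is at most $(1-\delta)^b$, which tends to zero. ∎

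## A.5 PROOF FOR THEOREM 4.3

The set of separating $\theta$ is open by continuity. We suppose that all coefficients agree on an interval of $\theta$ and deduce that $\mathbf G\equiv\mathbf G'$. In this section, $j$ ranges over all scales.

**Normal form.** Let each graph have $e$ egos and $r$ other nodes. Let $R$ be the set of non-ego nodes of both graphs, and let $L^R$ be the Laplacian of the subgraph induced on $R$. Put
$$\gamma=\gamma_0e,\qquad\beta=\frac{\theta r}{r+e-1},\qquad\nu=\beta+\gamma,\qquad M=\gamma I+\gamma_0L^R,\qquad\omega=2\gamma_0n.$$
We use $\beta$ as the parameter. The matrix $M$ is positive definite, and
$$\|M\|_1=\|M\|_\infty\le\omega<\beta-\gamma,\qquad \beta>\tfrac1{2n},\qquad\nu<1.$$

All outputs are constant on the egos. On either graph, describe an output by its restriction $f$ to the non-ego nodes and by $z$, the total ego mass divided by $r$. Write $\bar f$ for the mean of $f$, and put $f^\perp=f-\bar f$ and $c=\beta z-\gamma\bar f$. Then $(I-A^\theta)(f,z)=(Mf^\perp-c,\ c)$, and $(-1,1)$ is an eigenvector with eigenvalue $\nu$. Hence
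$$\psi_j(f,z)=\big(p_j(M)f^\perp-q_j(\nu)c,\ \ q_j(\nu)c\big). \tag{6}$$
The pooled coefficient is $\frac r{r+e}(\bar f+z)$. By induction along a path, $z$ and $\bar f$ are therefore the same on both graphs, and (6) holds on all of $R$.

**A maximal state.** A *state* is a path together with an open subinterval of parameters on which all its preactivations have constant nonzero signs. On a state, $f$ and $z$ are polynomials in $\beta$.

By induction using (6), $z\not\equiv0$ and $\deg z\ge\deg f_v$ for all $v$. So $c$ has larger degree than every coordinate of $f$. In particular, every state can be extended by every wavelet.

Let $E$ be the span of $1$ and all the vectors $f(\beta)$. By the degree comparison, the next preactivations on $R$ span $p_j(M)E$. An extension with sign vector $\sigma$ on $R$ thus has
$$E'=\mathbb R1+\sigma\,p_j(M)E. \tag{7}$$
Choose a state with $\dim E$ maximal. All its descendants have the same dimension, so $\sigma\in p_j(M)E$ at every later step. We will show that some descendant's space is an $M$-invariant algebra. If $f^\perp\equiv0$, this already holds with $E=\mathbb R1$.

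**Reaching a linear regime.** Otherwise, fix $\beta$ with $f^\perp\ne0$ and apply $\psi_j$ with $j\to\infty$. All eigenvalues of $M$ are smaller than $\nu$, so the output satisfies $z/\bar f\to0$.

Normalize this output so that $\bar f=1$, and hence $\|f\|_\infty\le n$. Applying $\psi_0$ gives $f'=|Mf-\beta z|$ and $z'=|\gamma-\beta z|$. Therefore
$$c'\ge\gamma(\beta-\omega)-o(1),\qquad\|Mf'^\perp\|_\infty\le\omega^2n+o(1).$$
The bound on $\gamma_0$ gives $\gamma(\beta-\omega)>\gamma_0/(4n)>\omega^2n$. We may therefore pass to a descendant on which $c>\|Mf^\perp\|_\infty$.

There, a $\psi_0$-layer sends $(f^\perp,c,E)$ to $(-Mf^\perp,(\beta-\gamma)c,ME)$ and preserves this inequality. After $k$ such layers and one $\psi_j$, the preactivation on $R$ is $c\,((-1)^kh-t)$, where
$$h=M^kp_j(M)f^\perp/c,\qquad t=(\beta-\gamma)^kq_j(\nu)>0.$$
Its sign vectors lie in $M^kp_j(M)E$.

**Crossing one cell at a time.** Decompose $f^\perp/c=\sum_\lambda f_\lambda(\beta)$ along the eigenspaces of $M$. Put $u$ and $v$ in the same cell if $f_\lambda(u)\equiv f_\lambda(v)$ for all $\lambda$. Every vector in $E$ is constant on cells.

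Restrict to a compact interval on which each $f_\lambda(v)$, and each difference $f_\lambda(u)-f_\lambda(v)$, is either identically zero or nowhere zero. Let $v$ lie in a cell $C$ on which some $f_\lambda$ is nonzero.

For $T=2^{j-1}\to\infty$ and $k=\alpha T+O(1)$,
$$\tfrac1T\log\big(\lambda^kp_j(\lambda)\big)\to\ell_\lambda(\alpha)=\alpha\log\lambda+\log(1-\lambda),$$
$$\tfrac1T\log t\to\ell(\alpha,\beta)=\alpha\log(\beta-\gamma)+\log(1-\beta-\gamma).$$
Consider $\max_\lambda\ell_\lambda(\alpha)-\ell(\alpha,\beta)$, where the maximum is over those $\lambda$ with $f_\lambda(v)\not\equiv0$. As a function of $\alpha$, it is positive at $0$ and decreases strictly to $-\infty$. Its zero $\alpha(\beta)$ is not constant on the interval, because $\ell(\alpha,\cdot)$ is strictly concave.

Choose $\alpha$ strictly between two values $\alpha(\beta_1)$ and $\alpha(\beta_2)$, and such that the numbers $\ell_\lambda(\alpha)$ are distinct. Then one eigenvalue dominates $h_v$, and one dominates each $h_u-h_v$ with $u\notin C$. For large $j$ and all integers $k\in[\alpha T,\alpha T+4n]$, it follows that:

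- $h_v$ has a constant sign on the interval, independent of $k$;
- $|h_v|-t$ has opposite signs at $\beta_1$ and $\beta_2$;
- $h_u\ne h_v$ throughout the interval, for every $u\notin C$.

When $(-1)^kh_v>0$, the preactivation therefore changes sign on $C$ at a point where it is nonzero on $R\setminus C$. Subtracting the two sign vectors gives $1_C\in M^kp_j(M)E$.

This holds for $2n$ values $k=k_0,k_0+2,\dots$. So $E$ contains $M^{-2i}w$ for $0\le i<2n$, where $w=M^{-k_0}p_j(M)^{-1}1_C$. Since $M$ is positive definite, these vectors span $\mathbb R[M]w=\mathbb R[M]1_C$.

At most one cell has all $f_\lambda$ equal to zero, and its indicator is $1$ minus the other indicators. Hence $E$ is the algebra of all functions constant on cells, and it is $M$-invariant.

**Conclusion.** Call this algebra $\mathcal A_0$. If $E'\subseteq\mathcal A_0$ in (7), then $\sigma\in\mathcal A_0$, because $1\in p_j(M)E$. It follows that $p_j(M)E\subseteq\mathcal A_0$, and so $E\subseteq\mathcal A_0$. Going back along the path gives $x|_R\in\mathcal A_0$.

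Every vector in $\mathcal A_0$ has the same mean on the two graphs. Add one more cell, consisting of all the egos. The resulting algebra is $L$-invariant, is annihilated by $\mu$, and contains $x$. It contains $\mathcal D$ because $x$ determines the descriptor. By (1), $\mathbf G\equiv\mathbf G'$. ∎
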